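# On a Short Proof of the Well-Behavedness of Gain Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attribute evaluation function is *well-behaved* if its best binary split of a numerical range can always be found at a *boundary point*. Elomaa and Rousu showed that *gain ratio* has this property although it is not convex. Their proof differentiates the ratio twice and relies on the convexity theorem of Fayyad and Irani. We give a self-contained proof that needs no derivatives, no convexity theorem, and no fractional examples. It moves one bin across the cut point and applies Gibbs' inequality. The proof also tells in which direction a cut point inside a single-class run should be moved. The same argument covers multisplits of bounded arity, segment borders, and the normalized distance measure.

## 1 Introduction

A decision tree learner chooses the test for a node by scoring candidate partitions of the sample with an *evaluation function*. For a numerical attribute the candidates are given by thresholds, and there may be almost as many of them as there are examples. It is therefore useful to know beforehand which thresholds need not be scored.

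Fayyad and Irani [9] showed that for *information gain* the thresholds inside a run of examples of one class can be skipped, because the function is convex along such a run. The default criterion of C4.5, *gain ratio* [13, 14], is not convex. Elomaa and Rousu [5, Theorem 6] proved that the same thresholds can be skipped nevertheless. Codrington and Brodley [3] also established this property. Elomaa and Rousu later extended it to multisplits [6] and to runs with a constant class distribution [7]. For convex evaluation functions they derived such results directly from Jensen's inequality [8]. As far as we know, the existing proofs for gain ratio all study the curvature of its numerator and denominator as the cut point slides continuously through a run.

This paper proves the theorem by comparing just two partitions. We assign a price to placing an example on either side of the cut, and move one bin to the cheaper side. The ingredients are classical. Replacing a ratio by a difference is Dinkelbach's device [4]. Reassigning data under fixed prices and then refitting the prices is Lloyd's method [10], which Chou [1] applied to decision trees and Chou, Lookabaugh, and Gray [2] to quantization with an entropy penalty. Up to normalization, our prices are the assignment scores of Strouse and Schwab [15] and of Nguyen and Nguyen [12]. Our contribution is the observation that these prices prove the boundary point theorem at once when the penalty weight is the gain ratio of the cut itself.

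Sections 2 and 3 give the definitions. The whole proof is in Section 4, and Section 5 carries it over to multisplits.

## 2 Partitions and their evaluation

Let $S$ be a sample of $n$ classified examples, sorted by a numerical attribute. Examples with equal attribute values form a *bin*, and a *cut point* is a gap between two successive bins. Thresholds that divide the sample in the same way are identified. A choice of $k-1$ cut points gives a partition $\pi=(S_1,\dots,S_k)$ of $S$ into intervals.

Let $P(C,X)$ be the proportion of class $C$ in a non-empty set $X$, and let $H(X)=-\sum_C P(C,X)\log P(C,X)$. Logarithms are to base 2. Terms of weight zero, including those of empty intervals, are omitted from all sums. The *average class entropy* and the *split information* of $\pi$ are

$$ACE(\pi)=\sum_i \frac{|S_i|}{n}H(S_i),\qquad \kappa(\pi)=-\sum_i\frac{|S_i|}{n}\log\frac{|S_i|}{n}.$$

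Its *information gain* and *gain ratio* are

$$IG(\pi)=H(S)-ACE(\pi),\qquad GR(\pi)=IG(\pi)/\kappa(\pi).$$

A partition is *trivial* if one interval holds the whole sample. Then $IG=\kappa=0$, and we set $GR=0$. Every other partition has $\kappa>0$.

## 3 Boundary points and well-behavedness

The cut points that we wish to skip are those surrounded by a single class.

**Definition 1 (Fayyad and Irani [9])** *A cut point is a* boundary point *unless all examples in the two bins next to it belong to one and the same class.*

A sample may have no boundary points at all, so the two ends of the value range are admitted as well. Together with the boundary points they form the *augmented* set of boundary points. The upper end induces the trivial partition. We state the next definition for functions that, like $GR$, are to be maximized.

**Definition 2 (Elomaa and Rousu [5])** *An evaluation function is* well-behaved *if, for every sample and numerical attribute, its maximum over all single thresholds is attained in the augmented set of boundary points.*

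The proof in [5] that $GR$ is well-behaved has four steps. The position of the cut is made a real variable. The inequality $IG''>0$ is imported from [9]. The inequality $\kappa''<0$ is computed. Finally the quotient is differentiated twice and its stationary points are examined.

The last step can be shortened by the standard fact that a non-negative convex function divided by a positive concave one is quasiconvex. One still needs the continuous extension, the convexity of $IG$, the concavity of $\kappa$, and some care at the ends of the range, where $\kappa$ vanishes. The proof below does without these steps.

## 4 Gain ratio behaves well on binary splits

Our only tool is the following textbook inequality.

**Lemma 1 (Gibbs' inequality)** *Let $p$ and $q$ be probability distributions on a finite set, with $q_x>0$ whenever $p_x>0$. Then $-\sum_x p_x\log q_x\ge-\sum_x p_x\log p_x$, with equality only if $p=q$.*

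**Proof** Summing over $p_x>0$ and using $\ln t\le t-1$, we get $\sum p_x\ln(q_x/p_x)\le\sum(q_x-p_x)\le0$. Equality forces $q_x=p_x$ whenever $p_x>0$, and these values already add up to 1. □

We show that a cut point surrounded by a single class is beaten by one of its neighbors.

**Theorem 1** *If a cut point has positive gain ratio and is not a boundary point, then an adjacent cut point has strictly larger gain ratio.*

**Proof** Let $\pi=(S_1,S_2)$ be the partition at this cut point, and let $\rho=GR(\pi)>0$. For each class $C$ occurring in $S_i$, fix the price of placing an example of class $C$ on side $i$ as

$$c_i(C)=-\log P(C,S_i)-\rho\log\frac{|S_i|}{n}.$$

If $\pi'=(S_1',S_2')$ brings no new class to either side, the average price paid by its examples is

$$\mathrm{cost}(\pi')=\sum_i\frac{|S_i'|}{n}\Big[-\sum_C P(C,S_i')\log P(C,S_i)\Big]+\rho\Big[-\sum_i\frac{|S_i'|}{n}\log\frac{|S_i|}{n}\Big].\tag{1}$$

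In particular, $\mathrm{cost}(\pi)=ACE(\pi)+\rho\,\kappa(\pi)=H(S)$ by the choice of $\rho$.

The two bins next to the cut point consist of a single class, which thus occurs on both sides. Let $\pi'$ put both bins on the side where this class is cheaper, or on either side in case of a tie. The cost does not increase. By Lemma 1, the first bracket in (1) is at least $H(S_i')$. The second is strictly larger than $\kappa(\pi')$, because the sizes of the sides have changed. Hence

$$ACE(\pi')+\rho\,\kappa(\pi')<\mathrm{cost}(\pi')\le\mathrm{cost}(\pi)=H(S).$$

This says that $IG(\pi')>\rho\,\kappa(\pi')$. So $\pi'$ is not trivial, and $GR(\pi')>\rho$. □

The theorem of Elomaa and Rousu follows immediately.

**Theorem 2** *Gain ratio is well-behaved.*

**Proof** The thresholds induce finitely many partitions, and the upper end of the range scores 0. Either that end is optimal or the maximum is positive. In the latter case every optimal cut point is a boundary point by Theorem 1. □

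The proof also gives the direction of improvement: a run of class $C$ should be handed to the side with the larger value of $P(C,S_i)\,|S_i|^{\rho}$.

Although Theorem 2 does not need it, the positivity assumption in Theorem 1 can be dropped when $S$ contains at least two classes. Apply Lemma 1 to each $S_i$ with $q=P(\cdot,S)$. This shows that $IG\ge0$, with equality only if every non-empty interval has the class distribution of $S$. If a cut point surrounded by class $C$ has gain zero, then $P(C,S_1)=P(C,S)<1$. Adding the next bin to $S_1$ raises this proportion, so the gain becomes positive. Thus, in a sample with two or more classes, *every* optimal cut point is a boundary point, and the value given to the trivial partition plays no role.

## 5 The same argument handles multisplits of bounded arity

How much of the setting did the proof use? The number of intervals was irrelevant. The two bins did not have to be pure, as long as they had the same average price on a given side. Nor did the exact weights of the two terms in the price matter. We can therefore recover the extensions studied in [6, 7] as well.

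For $\alpha\ge0$ and non-trivial $\pi$, let

$$F_\alpha(\pi)=\frac{IG(\pi)}{\kappa(\pi)+\alpha\,ACE(\pi)}.$$

Then $F_0=GR$. Since $\kappa+ACE$ is the joint entropy of interval and class, $F_1=1-d_N$, where $d_N$ is the *normalized distance* of López de Mántaras [11]. A cut point is a *segment border* [7] if the two bins next to it have different class distributions. Every segment border is a boundary point.

**Theorem 3** *Let $\pi$ have $k\ge2$ non-empty intervals and $F_\alpha(\pi)>0$. If a cut point of $\pi$ is not a segment border, then moving one bin across it gives a non-trivial partition $\pi'$ with $k$ or $k-1$ non-empty intervals and $F_\alpha(\pi')>F_\alpha(\pi)$.*

**Proof** Put $\rho=F_\alpha(\pi)$ and use the prices

$$c_i(C)=-(1+\alpha\rho)\log P(C,S_i)-\rho\log\frac{|S_i|}{n}.$$

The average price is given by (1), with $i$ running from 1 to $k$ and the first sum multiplied by $1+\alpha\rho$. Again

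$$\mathrm{cost}(\pi)=ACE(\pi)+\rho\big(\kappa(\pi)+\alpha\,ACE(\pi)\big)=H(S).$$

Let the cut point separate $S_j$ from $S_{j+1}$, and let $q$ be the common class distribution of the two bins next to it. Every class with $q_C>0$ occurs in both intervals. Either bin, when placed in interval $i\in\{j,j+1\}$, pays $\sum_C q_C\,c_i(C)$ per example. Let $\pi'$ put both bins in whichever of the two intervals minimizes this amount. The cost does not increase and the interval sizes change, so Lemma 1 gives

$$(1+\alpha\rho)ACE(\pi')+\rho\,\kappa(\pi')<\mathrm{cost}(\pi')\le H(S).$$

Thus $IG(\pi')>\rho\big(\kappa(\pi')+\alpha\,ACE(\pi')\big)\ge0$. Hence $\pi'$ is not trivial and $F_\alpha(\pi')>\rho$. □

Consequently, if the maximum of $F_\alpha$ over the non-trivial partitions into *at most* $k$ intervals is positive, then every partition attaining it is cut at segment borders only.

The conclusion fails when *exactly* $k$ intervals are required, as Elomaa and Rousu [5] showed with a sample of eleven examples. Theorem 3 locates the reason: the improving move may empty an interval.

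Six examples suffice to see this. Take two classes $a$ and $b$, and four bins with contents $a,\ a,\ ab,\ ab$. The only three-way partition on boundary points is $aa\mid ab\mid ab$. Compare it with $a\mid a\mid abab$. Both have $ACE=2/3$ and $IG=\log3-4/3>0$. The first has $\kappa=\log 3$ and the second has $\kappa=\log3-1/3$, so the second is better for every $F_\alpha$. It is beaten in turn by the binary partition $aa\mid abab$, which has the same gain and $\kappa=\log3-2/3$.

## 6 Conclusion and future work

The well-behavedness of gain ratio follows from a single move of one bin. Under prices fitted to the current partition, one of the two directions does not raise the cost. Refitting the prices afterwards lowers it strictly, and this amounts to a higher gain ratio. The only analytic fact involved is $\ln t\le t-1$, with equality only at $t=1$.

The argument uses entropy only as the least average price over all ways of setting logarithmic prices. Other impurity measures, such as the gini index and training set error, are also minimal average losses. It would be interesting to determine which of their normalized versions can be treated in the same way.
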